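# How Often the Optimal Topology Changes Along a Throughput-Energy Curve Before Node Power Limits Bind

Claude

*Autonomous unpublished manuscript*

***Abstract*—When every active link consumes a fixed device power, the best set of active links depends on the network-wide energy budget. Jiang, Shi, Hou, Lou, and Sherali showed that the resulting throughput-energy curve is nondecreasing and has a starting point and a saturation point. We ask how much more can be said, by counting the topology switches along the curve. We assume equal link bandwidths and count switches on the initial part of the curve, where the per-node power limits can be dropped without changing the optimum. In the first part, we construct networks with $L$ links in which each of the $2^L-1$ nonempty topologies is uniquely optimal for some budget. In the second part, the normalized inverse channel gains are independent, lie in a bounded range, and have densities at most $\phi$. For fixed power parameters, gain range, and weight ratio, we prove that every multi-hop network with $F$ sessions has $O(F+LH^{1/4}\sqrt{\phi})$ expected switches, where $H$ is the hop distance of the closest source-destination pair. We also construct single-hop networks with $\Omega(L\sqrt{\phi})$ expected switches, for $\phi$ between a large constant and a small multiple of $L^2$. In this range, the upper bound is therefore best possible for bounded $H$ and $F=O(L)$.**

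***Index Terms*—Throughput-energy curve, device power, smoothed analysis, multicriteria optimization, multi-hop wireless networks.**

## I. Introduction

A network operator whose energy budget varies needs to know which links to turn on at each budget. In this paper, we study how complicated that information can be. We consider two problems: (i) How many topologies can appear along the optimal throughput-energy curve when the channel gains are arbitrary? (ii) How many appear when the gains are random, as under fading or shadowing?

Our starting point is the work of Jiang et al. [8]. They formulated throughput maximization with device power and a network-wide budget as a mixed-integer nonlinear program, and obtained the curve by varying the budget. Their Property 1 gives monotonicity and the two ends of the curve. Each topology contributes a concave function of the budget, so the natural strengthening would be a bound on the number of concave arcs in between.

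For fixed data, exponentially many breakpoints occur in parametric flows with linear costs [13] and quadratic costs [9]. Exponential Pareto sets built from distinct subset sums are also standard [7], and our first construction adapts that device. Small approximate Pareto sets exist under general conditions [11], but they do not bound the exact curve.

For random data, the closest results come from smoothed analysis [12], in the bounded-density model of Beier and Vöcking [2]. A bicriteria problem with $n$ binary variables and one random linear objective has $O(n^2\phi)$ Pareto-optimal solutions in expectation [1], and this order is attained [5]. Linear minimum-cost flow with $m$ arcs and $n$ nodes has $O(mn\phi)$ expected breakpoints [4].

Neither result covers our problem. Here a random coefficient multiplies the signal-to-noise ratio of a link, which is a continuous decision variable, and each active link also pays a fixed charge. Discretizing the rates gives bounds that grow with the number of levels. We know of no earlier polynomial bound for the exact curve.

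The main contributions of this paper are as follows.

- First, we show that no subexponential bound holds for fixed gains. All $2^L-1$ topologies can occur, and exponentially many can occur with a single session.
- Second, for equal bandwidths and independent gains in a bounded range, we prove an $O(F+LH^{1/4}\sqrt\phi)$ bound on the expected number of switches before the node power limits bind. In $L$ and $\phi$, this is the square root of the bound for binary problems. We combine the isolation argument of [3], [10] with the observation that power control limits the total size of the corners of the curve.
- Third, we prove an $\Omega(L\sqrt\phi)$ lower bound for $\phi$ between a large constant and a small multiple of $L^2$. Hence neither exponent can be reduced.

Section II describes the model. Section III treats fixed gains, and Section IV treats random gains. Section V gives a numerical example, and Section VI concludes.

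## II. Network Model

We use the model of [8] with a common bandwidth $B$. The network is a directed graph with $L$ links on orthogonal channels. It carries $F$ unicast sessions, whose weights $w(f)$ are scaled to lie in $[1,W]$. Let $H$ be the fewest hops on a source-destination path of any session. Table I lists the main notation.

**TABLE I. Notation.**

| Symbol | Definition |
|---|---|
| $a_l$ | Inverse gain of link $l$ |
| $x_l$, $p_l$ | Load and transmission power of link $l$ |
| $v_l$ | $=a_le^{x_l}$, marginal power of link $l$ |
| $P_d$, $P_{\max}$ | Device power and node power limit |
| $U$, $E(U)$ | Weighted throughput and least energy that delivers it |
| $V$ | Marginal energy per unit of throughput, called the price |
| $U^*$ | End of the slack part of the curve |
| $N$ | Number of topology switches below $U^*$ |

### A. Energy Consumption and Routing

A *flow* assigns nonnegative rates to simple source-destination paths. Cycles only waste energy and are omitted. We measure rates in units of $B/\ln 2$. The load $x_l$ is the total rate on link $l$, and the throughput $U$ is the weighted sum of the path rates. Since all weights are at least 1, we have $x_l\le U$.

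Let $a_l=\eta B/h_l$, where $\eta$ is the noise density and $h_l$ is the channel gain. By Shannon's formula, load $x_l$ requires transmission power
$$p_l=a_l(e^{x_l}-1),\qquad\text{so that}\qquad v_l=a_l+p_l. \tag{1}$$
The *topology* of a flow is its set of links with positive load. These links are *active*, and the others are *idle*. A flow with topology $y$ consumes energy at rate $P_d|y|+\sum_l p_l$, where $P_d>0$.

Problem OPT of [8] maximizes $U$ subject to an energy budget $P$ and a limit $P_{\max}$ on the total transmission power of each node. Its optimal value $\pi(P)$ is the throughput-energy curve.

Let $E(U)$ be the least energy of a flow with throughput $U>0$ when the node limits are dropped. A flow that attains $E(U)$, and its topology, are called *optimal at $U$*. Scaling a flow down shows that $E$ is strictly increasing.

*Lemma 1:* Let $x$ be optimal at $U$, and define its price by $V=\frac1U\sum_l v_lx_l$. Every path of session $f$ with positive rate satisfies $\sum_{l\in\text{path}}v_l=w(f)V$.

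**Proof** A small amount of throughput can be moved in either direction between two used paths without changing the topology. Hence $\sum_{l\in\text{path}}v_l/w(f)$ is the same for all used paths. Averaging over the paths, weighted by their throughputs, shows that the common value is $V$. □

### B. Topology Switches

Let $U^*$ be the supremum of those $u$ for which every optimal flow at every $U\le u$ obeys the node limits. We call $(0,U^*)$ the *slack part* of the curve. For $U<U^*$, we have $\pi(E(U))=U$, and the solutions of OPT at budget $E(U)$ are exactly the flows that are optimal at $U$.

For a link set $y$ that contains a source-destination path, let $E_y(U)$ be $P_d|y|$ plus the least transmission power that delivers $U$ within $y$. Each $E_y$ is convex and continuous, and $E=\min_yE_y$. The optimal topologies are the sets that attain this minimum.

Call $U$ *regular* if exactly one topology is optimal at $U$. By continuity, that topology is then the only optimal one in a neighborhood of $U$.

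The *number of switches* in an interval is the supremum of those $m$ for which the interval contains regular points $U_0<\dots<U_m<U^*$ whose consecutive topologies differ. Let $N$ be this number for the whole slack part. If the regular points are dense and $N$ is finite, then the slack part of $\pi$ consists of $N+1$ concave arcs.

## III. Topology Switches under Fixed Channel Gains

In this section, we construct networks with exponentially many optimal topologies. The idea is to give many components the same peak energy efficiency, attained at different rates.

Let $G(x)=x-1+e^{-x}$. This function is increasing and strictly convex for $x\ge0$, with $G(0)=0$ and $G(1)=1/e$. By (1),
$$v_lx_l-p_l=v_lG(x_l). \tag{2}$$

### A. A Family of Single-Hop Networks

Take $L$ node-disjoint links, where link $i$ carries its own session of weight $w_i$. Set
$$P_d=1/e,\quad P_{\max}=3,\quad w_i\in[1,\tfrac65],\quad a_i\in[\tfrac13,\tfrac12]. \tag{3}$$
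For $V>a_i/w_i$, define
$$u_i(V)=w_i\ln\frac{w_iV}{a_i},\qquad n_i(V)=\max_{x\ge0}\{Vw_ix-a_i(e^x-1)\}-P_d .$$
By Lemma 1, $u_i(V)$ is the throughput of an active link in an optimal flow of price $V$. The maximum in $n_i(V)$ is attained only at that throughput, and $n_i'=u_i$.

*Lemma 2:* Under (3), $U^*\ge\sum_iu_i(1)$.

The proof of Lemma 2 is given in the appendix.

For $\omega$ near 1, define $\chi(\omega)$ by $\omega G(\chi(\omega))=1/e$, and let $\alpha(\omega)=\omega e^{-\chi(\omega)}$. Both functions are smooth, with
$$\chi(1)=1,\quad \chi'(1)=-\frac1{e-1},\quad \alpha(1)=\frac1e,\quad \alpha'(1)=\frac1{e-1}. \tag{4}$$
If we choose $a_i=\alpha(w_i\theta_i)$, then (2) gives
$$n_i(\theta_i)=0,\qquad u_i(V)=w_i\big[\chi(w_i\theta_i)+\ln(V/\theta_i)\big]. \tag{5}$$
Thus $\theta_i$ is the price at which link $i$ just pays for its device power.

### B. Exponentially Many Optimal Topologies

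*Theorem 1:*

1) For every $L$, there is a network satisfying (3) in which each of the $2^L-1$ nonempty link sets is the unique optimal topology somewhere on the slack part.
2) For every $m$, there is a single-session network with $5m$ links in which $2^m-1$ different topologies are each uniquely optimal for OPT at some budget.

The two curves cannot be divided into fewer than $2^L-1$ and $2^m-1$ concave arcs, respectively.

**Proof** 1) Set $\theta_i=1$ for all $i$, so that $u_i(1)=w_i\chi(w_i)$. By (4), this expression has positive derivative at $w_i=1$. We can therefore choose weights close to 1 for which (3) holds and the numbers $u_i(1)$ have distinct subset sums.

Since $n_i(1)=0$, the throughput of link $i$ is at most its energy. Equality holds only if the link is idle or delivers $u_i(1)$. Hence $\pi(P)\le P$, with equality exactly at the subset sums. At the sum over $y$, the only optimal topology is $y$. By Lemma 2 and continuity, each $y$ is uniquely optimal at a point of the slack part.

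2) Let the session have weight 1, and set $P_d=2/(5e)$ and $P_{\max}=3$. A component consists of a link from the source to a relay, followed by two disjoint two-hop branches to the destination. The first link has inverse gain $\tau e^{-r}$, and the other four have inverse gain $\frac{1-\tau}2e^{-r/2}$.

When each branch carries $r/2$, the marginal powers along either path sum to 1. By strict concavity, this is the unique flow that maximizes throughput minus transmission power. By (2), the maximum is
$$\tau G(r)+2(1-\tau)G(r/2).$$
Choose $r=r(\tau)$ so that this equals $5P_d$. Then $r(0)=2$, and $r(\tau)$ is continuous and strictly decreasing, because $G(r)>2G(r/2)$. If only one branch is used, the corresponding maximum tends to $G(1)<3P_d$ as $\tau\to0$.

For small $\tau>0$, the throughput of a component is therefore at most its energy. Equality holds only if it is idle or uses all five links at rate $r(\tau)$. Place $m$ components in parallel, with small $\tau_i<1/m$ for which the rates $r(\tau_i)$ have distinct subset sums. The flows that attain equality obey the node limits, and the argument of part 1) applies.

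In both cases, $\pi$ touches the line $U=P$ only at the subset sums. A concave arc containing two of these points would coincide with the line between them, so each arc contains at most one. □

## IV. Topology Switches under Random Channel Gains

We now let the gains be random, while the graph, the sessions, and the weights remain arbitrary. Assume that the $a_l$ are independent, take values in $[a_{\min},1]$ with $a_{\min}>0$, and have densities at most $\phi$. The upper endpoint fixes the unit of power. Independent Rayleigh or log-normal gains, truncated to a bounded range, are examples. A large $\phi$ allows a slight perturbation of an arbitrary network.

Let $S=\max\{1,\ln(1+P_{\max}/a_{\min})\}$. On the slack part, every optimal flow satisfies $x_l\le S$ and $v_l\le1+P_{\max}$. Since $\sum_lx_l\ge HU/W$, we also have
$$U^*\le WLS/H. \tag{6}$$

Our approach is to classify switches by how much the price falls. Between switches the price rises slowly, so few switches can have a large fall. A switch with a small fall keeps two topologies nearly tied, which random gains make unlikely.

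### A. Prices and Link Loads

Define
$$\bar V=2H(P_d+2+2P_{\max}),\qquad s(U)=\frac1{2W}\min\Big\{U,\sqrt{P_d/(2\bar V)}\Big\}.$$
The next two lemmas hold for every realization of the gains.

*Lemma 3:* An optimal flow at $U<U^*$ has price $V\le\bar V$.

**Proof** Let $\Pi$ be a source-destination path with $H$ hops. We use $1-e^{-t}\ge t/2$ and $e^t-1\le2t$ for $0\le t\le1$.

Suppose $U\ge1$. Scale the flow by $1-1/U$, and send one unit of throughput along $\Pi$. Since $x_l\le U$, the scaling saves at least
$$\sum_lv_l(1-e^{-x_l/U})\ge V/2.$$
Each load on $\Pi$ then rises by at most 1, which costs at most $H(P_d+2(1+P_{\max}))$ in total. Optimality gives $V\le\bar V$.

Suppose $U<1$. Every flow has at least $H$ active links. Comparing with the flow that uses only $\Pi$ gives $\sum_lp_l\le H(e^U-1)\le2HU$. Also, $p_l=v_l(1-e^{-x_l})\ge v_lx_l/2$. Hence $V\le4H\le\bar V$. □

*Lemma 4:* In an optimal flow at $U<U^*$, every active link has load at least $s(U)$.

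**Proof** Suppose $0<x_l<s(U)$. Let $z$ be the part of the flow on paths through $l$, and let $\beta U$ be its throughput. Then $z_k\le x_l$ for every link $k$, and $\beta U\le Wx_l<U/2$.

The flow $(x-z)/(1-\beta)$ has throughput $U$. It avoids $l$ and activates no new link, so it saves at least $P_d$ in device power. It changes the load of link $k$ by
$$\Delta_k=\frac{\beta x_k-z_k}{1-\beta}.$$
By Lemma 1, $\sum_kv_kz_k=\beta UV=\beta\sum_kv_kx_k$. Together with $x_k\le U$, this gives
$$\sum_kv_k\Delta_k=0,\qquad |\Delta_k|\le2Wx_l\le1,\qquad \sum_kv_k|\Delta_k|\le4Wx_lV .$$
The transmission power therefore rises by
$$\sum_kv_k(e^{\Delta_k}-1-\Delta_k)\le\sum_kv_k\Delta_k^2\le8W^2x_l^2\bar V<P_d .$$
This contradicts optimality. □

### B. An Upper Bound

Let $E^{-l}(U)$ be the least energy of a flow with throughput $U$ that avoids link $l$, or $\infty$ if there is none. The following lemma is the isolation argument of [3], [10].

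*Lemma 5:* Fix $U>0$, $s>0$, $\gamma\ge0$, and a link $l$. Consider the event that some optimal flow at $U$ has $x_l\ge s$ and that $E^{-l}(U)\le E(U)+\gamma$. Its probability is at most $\phi\gamma/s$. In particular, each fixed $U$ is almost surely regular.

**Proof** Fix all inverse gains other than $a_l$. This fixes $E^{-l}(U)$. Suppose the event occurs both for $a_l=a$ and for $a_l=a'>a$.

Take a flow with $x_l\ge s$ that is optimal under $a'$. Its energy under $a'$ is at most $E^{-l}(U)$. By (1), its energy under $a$ is at most $E^{-l}(U)-s(a'-a)$. Since the event occurs under $a$, we get $a'-a\le\gamma/s$. Thus the event confines $a_l$ to an interval of length $\gamma/s$.

If two topologies are optimal at $U$, then the event occurs with $\gamma=0$ for some link and some rational $s>0$. This has probability zero. □

By Fubini's theorem, almost every $U$ is regular with probability one.

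The next lemma gives the square root. Its first step expresses the standard fact that a minimum of smooth functions is semiconcave [6].

*Lemma 6:* For every $u>0$, the expected number of switches in $[u,2u]$ is at most
$$5\sqrt{S\bar V L\phi\,u/s(u)}.$$

**Proof** Divide $[u,2u]$ into steps of length $\delta=u/2^j\le1/2$, and keep the grid points below $U^*$. Almost surely, the points of all these grids are regular. Any finite sequence of regular points can be moved onto a sufficiently fine grid without changing its topologies. By Fatou's lemma, it suffices to bound the expected number of steps whose endpoints have different topologies, as $\delta\to0$.

For an optimal flow $x$ at $U$ with price $V$, let $R_x(U')$ be the energy of the scaled flow $(U'/U)x$. Then $R_x\ge E$, $R_x(U)=E(U)$, and $R_x'(U)=V$. Since $x_l\le\min\{S,U\}$, for $|U'-U|\le\delta$ we have
$$R_x''(U')=\sum_lv_l\Big(\frac{x_l}U\Big)^2e^{x_l(U'-U)/U}\le2\kappa,\qquad\text{where }\kappa=\frac{S\bar V}u .$$

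Consider a step from $U$ to $U+\delta$, with optimal flows $x,x'$ and prices $V,V'$. Adding the Taylor bounds for $R_x(U+\delta)$ and $R_{x'}(U)$ gives
$$\big[R_x(U+\delta)-E(U+\delta)\big]+\big[R_{x'}(U)-E(U)\big]\le\delta(V-V')+2\kappa\delta^2. \tag{7}$$
Both brackets are nonnegative. Fix $\lambda>0$, and consider two kinds of steps.

*Steps with $V-V'>\lambda$.* By (7), the price rises by at most $2\kappa\delta$ in any step. Its total rise over the grid is thus at most $2S\bar V$. It starts at no more than $\bar V$ and stays positive, so its total fall is at most $3S\bar V$. Hence there are at most $3S\bar V/\lambda$ steps of this kind.

*Steps with $V-V'\le\lambda$ and different topologies.* Both brackets in (7) are at most $\gamma=\delta(\lambda+2\kappa\delta)$. Some link $l$ is active at exactly one endpoint. By Lemma 4, its load there is at least $s(u)$. The flow from the other endpoint, scaled to this one, avoids $l$ and is within $\gamma$ of optimal.

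So the event of Lemma 5, with $s=s(u)$, occurs for $l$ at that endpoint. Each grid point belongs to at most two steps. The expected number of steps of this kind is therefore at most
$$2\Big(\frac u\delta+1\Big)L\,\frac{\phi\,\delta(\lambda+2\kappa\delta)}{s(u)} .$$

As $\delta\to0$, the two bounds sum to $3S\bar V/\lambda+2uL\phi\lambda/s(u)$. Minimizing over $\lambda$ proves the lemma, since $2\sqrt6<5$. □

We can now bound the number of switches on the whole slack part.

*Theorem 2:* Consider any network with equal bandwidths and $P_d>0$, whose inverse gains are independent, lie in $[a_{\min},1]$, and have densities at most $\phi$. The number of switches on the slack part satisfies
$$\mathbb E[N]\le F+C\,S\,L\,H^{1/4}\sqrt\phi ,$$
where $C$ is bounded by a polynomial in $W$, $P_{\max}$, $P_d$, and $1/P_d$.

**Proof** Let $u_0=\min\{1,P_d/(4H)\}$. For $U\le u_0$, an $H$-hop path needs transmission power at most $2HU<P_d$. Hence every optimal topology has exactly $H$ links and is a single path. Its energy is $HP_d+A(e^{U/w}-1)$, where $A$ is the sum of its inverse gains and $w$ is a session weight.

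For each weight, only a path with the least $A$ can be optimal. For $w<w'$, the ratio $(e^{U/w}-1)/(e^{U/w'}-1)$ increases with $U$. Each switch in $(0,u_0]$ therefore increases the weight, so there are fewer than $F$ of them.

Cover the rest of the slack part by the intervals $[u,2u]$ with $u=2^iu_0\le WLS/H$, using (6). Their endpoints are almost surely regular, so the switch counts add. In what follows, the implied constants depend polynomially on $W$, $P_{\max}$, $P_d$, and $1/P_d$.

We have $\bar V=O(H)$ and $u/s(u)=O(1+u\sqrt H)$. By Lemma 6, the interval $[u,2u]$ contributes
$$O\Big(\sqrt{SHL\phi}\,\big(1+H^{1/4}\sqrt u\big)\Big).$$
The second terms form a geometric series with sum $O(SLH^{1/4}\sqrt\phi)$. The first terms sum to $O(\sqrt{SHL\phi}\,\log(2LS))$, which is of no larger order because $H\le L$. □

*Remark 1:* Without node limits, Theorem 2 gives a polynomial bound for all budgets up to any given $P$. To see this, take $P_{\max}=P$.

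### C. A Matching Lower Bound

We now show that the order $L\sqrt\phi$ is attained. The construction has two types of links whose throughputs differ slightly. As the budget grows, the optimum repeatedly exchanges a link of one type for a link of the other.

Let $L=2m$ and $D=\sqrt{2/\phi}$. We assume throughout that $D$ is sufficiently small and $LD$ is sufficiently large. All constants in this subsection are absolute.

In the family of Section III-A, take $m$ links of type 1 with weight 1, and $m$ links of type 2 with weight $1+D$. Draw the $\theta_i$ independently and uniformly from $[1,1+D^2]$, and set $a_i=\alpha(w_i\theta_i)$. Then (3) holds. Since $\alpha'>1/2$ near 1, each $a_i$ has density at most $2/D^2=\phi$.

By (4) and (5), for $V\in[0.99,1.01]$,
$$u_i(V)=1+\ln V+(w_i-1)\Big(1+\ln V-\frac1{e-1}\Big)+O(D^2).$$
In this range of prices, it follows that
$$\begin{aligned}&0.9\le u_i\le1.1,\qquad |u_i-u_j|\le D\quad\text{for all } i,j,\\ &u_i-u_j\ge D/3\quad\text{for $i$ of type 2 and $j$ of type 1.}\end{aligned} \tag{8}$$
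By Lemma 2, the interval $J=[L/3,2L/3]$ lies in the slack part.

*Lemma 7:* An optimal flow at $U\in J$ has price $V\in[0.99,1.01]$ and between $0.3L$ and $0.7L$ active links. There is a constant $C_1$ such that, for every active link $i$ and idle link $j$,
$$n_j(V)-n_i(V)\le C_1D^2/L, \tag{9}$$
$$\theta_i-\theta_j\le C_1D/L. \tag{10}$$

The proof of Lemma 7 is given in the appendix.

Let $\mathcal A$ be the event that the following two conditions hold:

- Each type has a value $\theta_i$ in the lowest tenth of $[1,1+D^2]$ and a value in the highest tenth.
- The lowest fifth and the highest fifth of this interval each contain fewer than $0.3L$ values.

By the law of large numbers, $\Pr[\mathcal A]\ge3/4$ for large $L$.

A *gap of type $t$* is an interval between consecutive values $\theta_i$ of type $t$. Its normalized length is $T(I)=L|I|/D^2$.

*Lemma 8:* Suppose $\mathcal A$ occurs, and let $y$ be optimal somewhere in $J$. For each type $t$, there is a gap $I_t$ such that the active links of that type are exactly those whose values are at most the left endpoint of $I_t$. The two gaps are at distance at most $C_1D/L$. For a constant $C_2$, the set of $U\in J$ at which $y$ is optimal has diameter at most
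$$C_2D\,\big(1+T(I_1)+T(I_2)\big). \tag{11}$$

**Proof** Since $LD$ is large, $C_1D/L\le D^2/10$. If one type were entirely idle, then (10) would put all active links in the lowest fifth. If one type were entirely active, then (10) would put all idle links in the highest fifth. Both cases contradict the count in Lemma 7.

Within a type, replacing an active link by an idle link with smaller $\theta$ saves energy. So the gap $I_t=[\theta_{i_t},\theta_{j_t}]$ exists, with $i_t$ active and $j_t$ idle. Applying (10) to $(i_1,j_2)$ and $(i_2,j_1)$ gives the distance bound.

Now let $y$ be optimal at $U<U'$ in $J$, with prices $V$ and $V'$. Since $U=\sum_{i\in y}u_i(V)$, and similarly for $U'$,
$$0<U'-U\le2L(V'-V).$$
Apply (9) to $(i_1,j_2)$ at $V'$ and to $(i_2,j_1)$ at $V$, and add the inequalities. Within a type, $n_i$ is Lipschitz in $\theta_i$, so replacing $j_t$ by $i_t$ introduces an error of $O(|I_t|)$. Since $n_i'=u_i$, we obtain
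$$\int_V^{V'}(u_{i_2}-u_{i_1})\le O\big(D^2/L+|I_1|+|I_2|\big).$$
By (8), the left side is at least $D(V'-V)/3$. This proves (11). □

*Theorem 3:* There are absolute constants $\phi_0,c>0$ with the following property. For every even $L$ and every $\phi\in[\phi_0,cL^2]$, there is a random network with $F=L$ and $H=1$ that satisfies (3) and the assumptions of Theorem 2, and for which
$$\mathbb E[N]\ge c\,L\sqrt\phi .$$

**Proof** We use the network above. Suitable choices of $\phi_0$ and $c$ make $D$ small and $LD$ large.

Let $M$ be the number of topologies that are uniquely optimal somewhere in $J$, so that $N\ge M-1$. Almost surely, these topologies cover $J$ up to a null set. By Lemma 8, each is determined by its pair of gaps when $\mathcal A$ occurs. It remains to show that long gaps cannot account for most of $J$.

Fix a constant $K\ge1$. Let $Z$ be the sum of
$$T(I_1)\mathbf 1\{T(I_1)>K\}+T(I_2)\mathbf 1\{T(I_2)>K\}$$
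over all pairs of gaps, one of each type, at distance at most $C_1D/L$. On $\mathcal A$, summing (11) gives
$$L/3\le C_2D\,\big[(1+2K)M+Z\big]. \tag{12}$$

Condition on the values of one type, and take a gap $I$ of that type with $T(I)\ge1$. Enlarge $I$ by $C_1D/L$ on each side. The number of gaps of the other type that meet the enlarged interval is at most one more than the number of values of that type inside it. By independence, its expectation is at most
$$1+\frac m{D^2}\Big(|I|+\frac{2C_1D}L\Big)\le\frac{C_3T(I)}D$$
for a constant $C_3$.

A spacing of $m$ uniform points in the unit interval has third moment $6/((m+1)(m+2)(m+3))$. Hence $\mathbb E[T(I)^3]\le48$ for each of the fewer than $L$ gaps. It follows that
$$\mathbb E[Z]\le\frac{C_3}D\sum_I\mathbb E\big[T(I)^2\,\mathbf 1\{T(I)>K\}\big]\le\frac{48C_3L}{DK}.$$

Choose $K$ so that $C_2D\,\mathbb E[Z]\le L/24$. By Markov's inequality, $C_2DZ\le L/6$ with probability at least $3/4$. With probability at least $1/2$, this bound and $\mathcal A$ both hold. Then (12) gives
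$$M\ge\frac L{6C_2(1+2K)D}=\Omega(L\sqrt\phi).$$
Taking expectations completes the proof. □

## V. A Numerical Example

Table II gives a three-link instance of Theorem 1, with $P_d=1/e$. Each row is obtained from the load $x$ by setting $w_i=1/(eG(x))$ and $a_i=w_ie^{-x}$.

**TABLE II. Three links with the same peak energy efficiency (rounded).**

| Link | Load $x$ | $w_i$ | $a_i$ | $u_i(1)$ |
|---|---|---|---|---|
| 1 | 1.00 | 1.000 | 0.368 | 1.000 |
| 2 | 0.96 | 1.073 | 0.411 | 1.030 |
| 3 | 0.92 | 1.155 | 0.460 | 1.063 |

The curve touches the line $U=P$ at budgets of approximately $1.000$, $1.030$, $1.063$, $2.030$, $2.063$, $2.093$, and $3.093$. The unique optimal topologies there are $\{1\}$, $\{2\}$, $\{3\}$, $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, and $\{1,2,3\}$, respectively. Link 1 is thus turned on at least three separate times as the budget grows.

## VI. Conclusions

This paper examined how far the description of the throughput-energy curve in [8] can be strengthened. For fixed gains, the curve can need exponentially many concave arcs. For equal bandwidths and independent random gains in a bounded range, its slack part has $O(F+LH^{1/4}\sqrt\phi)$ concave arcs in expectation when the remaining parameters are fixed. The dependence on $L$ and $\phi$ cannot be improved.

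Two questions remain open. First, we do not know whether the factor $H^{1/4}$ is needed when every session is long. Second, the upper bound does not cover the part of the curve beyond $U^*$. There, scaling a flow up may violate a node limit, and both Lemma 4 and Lemma 6 rely on such scaling.

## Appendix

**Proof of Lemma 2** Consider an optimal flow at $U\le\sum_iu_i(1)$. If all links are active, then $U=\sum_iu_i(V)$. Hence $V\le1$ and $p_i<w_i<3$.

Otherwise, let $j$ be idle, and suppose $p_i>3$ for some $i$. Then $x_i>1$, so one unit of throughput can be moved from $i$ to $j$. This saves at least $3(1-e^{-5/6})>1.6$ and costs at most $1/e+(e-1)/2<1.3$, contradicting optimality. Each node has at most one outgoing link, so all node limits hold. □

**Proof of Lemma 7** We write $o(1)$ for quantities that tend to zero uniformly as $D\to0$ and $L\to\infty$.

A link with load $x>0$ consumes $(1+O(D))e^{x-1}$ and delivers $(1+O(D))x$. Sharing $U$ equally among $\lceil U\rceil$ links shows that $E(U)\le(1+o(1))U$. Hence some active link of the optimal flow has $e^{x-1}/x\le1+o(1)$, which forces $x=1+o(1)$.

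By Lemma 1, $a_ie^{x_i}=w_iV$ on every active link. Thus $V=1+o(1)$, and the number of active links is $(1+o(1))U$. This proves the first statement.

Next, consider three changes to the flow: activate $j$ at throughput $u_j(V)$, deactivate $i$, or do both. In each case, restore the total throughput by dividing the required correction $d$ equally among the other active links. There are at least $0.3L-1$ of these links. On each, power as a function of throughput has derivative $V$ and a bounded second derivative nearby. The correction therefore changes their energy by $Vd+O(d^2/L)$.

By (8), $|d|\le1.1$ in the first two cases and $|d|\le D$ in the third. None of the changes can lower the energy, so
$$n_j(V)\le O(1/L),\qquad -n_i(V)\le O(1/L),\qquad n_j(V)-n_i(V)\le O(D^2/L).$$
The last inequality is (9).

Since $n_k(V)=\int_{\theta_k}^Vu_k$ for every link $k$, the first two inequalities give $V-\theta_j\le O(1/L)$ and $\theta_i-V\le O(1/L)$. To prove (10), we may assume $\theta_i>\theta_j$. Then $|V-\theta_i|=O(1/L)$, and (8) yields
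$$n_j(V)-n_i(V)=\int_{\theta_j}^{\theta_i}u_j+\int_{\theta_i}^V(u_j-u_i)\ge0.9(\theta_i-\theta_j)-O(D/L).$$
Together with (9), this proves (10). □
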